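# The Price of a Zero: Exact Rates for Geometry-Aware (1+1)-ES at Sparse Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoES is a $(1+1)$-evolution strategy on a manifold. Its guarantee for smooth objectives scales with the intrinsic dimension $d$, but one of its main benchmarks, sparse PCA, is nonsmooth. We ask which dimension governs the search there. The answer is the number $s$ of zeros of the minimizer, and it enters the exponent of the rate. Consider a nondegenerate minimizer with $s\ge2$ zeros and at least four nonzero entries. With the default schedule, the objective gap after $K$ iterations has exact order $K^{-1/(s-1)}$, compared with $K^{-1-2/d}$ at a smooth minimizer. Steps proportional to $k^{-1/s}$ give $K^{-2/s}$. From most nearby starting points, no step-size rule improves this order, even one that knows the minimizer, and the one-fifth success rule stalls. We determine the exponent for every schedule $k^{-\gamma}$ with $0\le\gamma<1$, for a general class of nonsmooth minimizers. In Gaussian sparse PCA with $n$ variables, $s$ is asymptotic to $\sqrt{n/2\pi}$. A signed-square change of variables restores the smooth rate without changing the problem.

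## 1 Introduction

GeoES [Wu et al., 2026] draws one Gaussian tangent direction, retracts it to the manifold, and keeps the better of the trial and the parent. Wu et al. prove an $\mathcal O(d\varepsilon^{-2})$ stationarity bound for smooth objectives. They also run the method on sparse PCA, where the $\ell_1$ objective and a smoothed version give almost the same curves over 1000 iterations. They leave the nonsmooth analysis open. We ask whether the search eventually notices that its target is sparse, and what each zero costs.

The shape of the sublevel sets suggests that zeros matter. At objective gap $\delta$, the improving points form a set of width about $\delta$ in each vanishing coordinate and about $\sqrt\delta$ in the other directions. The points with the correct zeros form a ridge through this set. An isotropic trial of length $\sqrt\delta$ therefore succeeds with probability about $\delta^{s/2}$.

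This count does not give a lower bound on the running time. A point slightly off the ridge accepts about half of all sufficiently short trials, and a step-size rule can switch between scales as it likes. We must show that these frequent successes cannot be converted into motion along the ridge. We do so with a potential that combines the objective gap and a superharmonic function of the position on the ridge.

The paper makes three contributions.

- **A limit for every step-size rule.** From most nearby starting points, reaching gap $\varepsilon$ takes $\Omega(\varepsilon^{-s/2})$ evaluations, whatever the rule, metric, and retraction (Theorem 1).
- **Exact rates for schedules.** We prove matching upper and lower bounds for $\sigma_k\propto(k+1)^{-\gamma}$. The exponent changes regime at $\gamma=1/s$. For $s\ge2$, that deterministic schedule attains the limit for all adaptive rules (Theorem 2).
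- **Consequences for sparse PCA.** For almost every data matrix, every local minimizer has the structure we assume. We count the zeros in the Gaussian model and give a parameterization that removes their cost (Propositions 1 and 2).

## 2 Related Work

**Convergence of evolution strategies.** Success-based $(1+1)$-ES converges linearly on smooth strongly convex functions and on certain functions whose sublevel sets are comparable to balls [Akimoto et al., 2022, Morinaga et al., 2022]. He [2026] proves a linear rate under smoothness and the Polyak–Łojasiewicz inequality. Gissler [2026] proves local linear convergence of population methods at smooth nondegenerate minimizers. These results do not cover sparse minimizers, whose sublevel sets have unbounded aspect ratio.

**Ridges and lower bounds.** Ridges are a classical difficulty for evolution strategies [Oyman et al., 1998, Beyer, 2001]. The closest rigorous work is Glasmachers [2020], who shows that a low success probability on a ridge can make the success rule converge prematurely with positive probability. That result concerns a specific rule. The lower bounds we know for general isotropic rules grow like $\log(1/\varepsilon)$ [Jägersküpper, 2008, Tikhomirov, 2011]. To our knowledge, the polynomial lower bound for all step-size rules and the exact exponents below are new.

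**Upper bounds for random search.** Bounding progress by the relative volume of improving points is a standard method [Nekrutkin and Tikhomirov, 1993], and Lemma 1 is an estimate of this kind. Gradient estimators solve Lipschitz convex problems in $\mathcal O(d^2\varepsilon^{-2})$ evaluations [Nesterov and Spokoiny, 2017]. Our lower bound applies to the convex model $\|y\|_1+|z|^2$ with $y\in\mathbb R^s$, so it separates the two approaches when $s>4$.

**Borrowed ideas.** Our assumption is a coordinate form of the sharpness and regularity conditions used for active manifolds [Lewis, 2002, Davis et al., 2021, Bianchi et al., 2024]. Negative powers of the norm are a classical tool for proving transience, including for adaptively chosen step laws [Peres et al., 2013]. The new difficulty here is the bias caused by selection. Replacing an $\ell_1$ penalty by squares or products is also well known [Hoff, 2017]. We quantify its effect on elitist search.

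## 3 Preliminaries

Let $\mathcal M$ be a compact smooth Riemannian manifold of dimension $d$, with a smooth retraction $\mathrm{Retr}$. Fix $R>0$ such that each $\mathrm{Retr}_x$ embeds the closed tangent ball $B_x(R)$. Every small $R$ has this property, and so does every $R$ for the normalization retraction on the sphere. Let $f:\mathcal M\to\mathbb R$ be continuous.

We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Unless stated otherwise, they depend only on $f$ and the geometry, including $d$ and $R$.

**Assumption 1 (Minimizer of type $(s,r)$).** *There is a smooth chart $x=(y,z)\in\mathbb R^s\times\mathbb R^r$ centered at $x^\star$, with $s+r=d$, such that on a ball around $0$ the function $\varphi=f-f(x^\star)$ is Lipschitz and, for $t\in[0,1]$,*

$$\varphi(y,z)-\varphi(ty,z)\ge c(1-t)|y|,\tag{1}$$

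$$\varphi(0,z)-\varphi(0,tz)\ge c(1-t)|z|^2,\tag{2}$$

$$|\varphi(y,z)-\varphi(y,\tilde z)|\le C(|y|+|z|+|\tilde z|)\,|z-\tilde z|.\tag{3}$$

The ridge is $\{y=0\}$. A smooth minimizer with positive definite Hessian has type $(0,d)$. Appendix C.1 verifies the assumption for norm penalties, where $s$ counts the vanishing coordinates. The assumption involves neither the metric nor the retraction. It implies

$$\varphi(y,z)-\varphi(0,z)\asymp|y|,\qquad \varphi(0,z)\asymp|z|^2.\tag{4}$$

Let $U$ be the part of the chart ball where $\varphi<\bar\delta$, for a sufficiently small $\bar\delta\in(0,1)$. For a run $(x_k)$, write

$$\Delta_k=f(x_k)-f(x^\star),\qquad T=\inf\{k:x_k\notin U\}.$$

If $x^\star$ is the only global minimizer, an elitist run started in $U$ has $T=\infty$.

## 4 GeoES as a Ball Search

At iteration $k$, GeoES draws a standard Gaussian $u_k\in T_{x_k}\mathcal M$. It discards the step if $\sigma_k|u_k|>R$. Otherwise it accepts $\mathrm{Retr}_{x_k}(\sigma_ku_k)$ when the objective does not increase. The default schedule is $\sigma_k=\sigma_0/\sqrt{k+1}$. Our lower bound covers a larger class of methods.

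**Definition 1 (Ball search).** *At iteration $k$, choose a radius $\ell_k\in[0,R]$, draw $\xi_k$ uniformly from $B_{x_k}(\ell_k)$, and set $x_k'=\mathrm{Retr}_{x_k}(\xi_k)$. Set $x_{k+1}=x_k'$ if $f(x_k')\le f(x_k)$, and $x_{k+1}=x_k$ otherwise. The radius may depend on the past, on independent randomness, on the horizon, and on $f$ and $x^\star$.*

GeoES is a ball search under every step-size rule. Indeed, a standard Gaussian has the law of $\chi V$, where $V$ is uniform in the unit ball and $\chi^2$ is an independent chi-squared variable with $d+2$ degrees of freedom. Take $\ell_k=\sigma_k\chi$ if this is at most $R$. Otherwise take $\ell_k=R$ with probability $(R/(\sigma_k\chi))^d$, and $\ell_k=0$ with the remaining probability.

More generally, every radially nonincreasing proposal density is a mixture of uniform laws on balls. Deleting the iterations with $\ell_k=0$ gives another ball search, so a lower bound on iterations also bounds evaluations.

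## 5 Theoretical Analysis

We first compare two effects of a trial: it lowers the objective, and it moves the iterate along the ridge. Appendix B contains the full proofs.

### 5.1 Progress and displacement in one trial

Fix a parent $x=(y,z)\in U$ with $\delta=\varphi(x)>0$ and a radius $\ell>0$. Let $x'=(y',z')$ be the trial and let $\mathcal A=\{x'\in U,\ \varphi(x')\le\delta\}$. Define

$$D(\delta,\ell)=\min\bigl\{\ell\,\delta^{(s-1)/2},\ \ell^{-d}\delta^{(d+s)/2}\bigr\},\tag{5}$$

with $D(\delta,0)=0$. The largest value of $D(\delta,\cdot)$ is $\delta^{s/2}$, attained at $\ell=\sqrt\delta$.

**Lemma 1 (Expected progress).** *Under Assumption 1, with $b=\min\{|y|,\ell\}$,*

$$\text{(a)}\quad \mathbb E[\delta-\varphi(x');\mathcal A]\ge c\,b\,(b/\ell)^d,\qquad \text{(b)}\quad \mathbb E[\delta-\varphi(x');\mathcal A]\ge c\,\delta D(\delta,\ell).$$

Part (b) cannot be reversed, because a parent off the ridge improves much faster. We obtain a matching bound by replacing the objective with the potential

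$$W_\kappa(x)=\varphi(x)^\kappa\,|z|^{-1/2}.$$

**Lemma 2 (Motion along the ridge).** *Suppose Assumption 1 holds with $s\ge1$ and $r\ge3$. If $|z|\ge\delta^{3/2}$, then for $\kappa\in\{1/8,3/4\}$ and every $\ell\le R$,*

$$\mathbb E[W_\kappa(x')-W_\kappa(x);\mathcal A]\le C\,\delta^{\kappa-1/4}D(\delta,\ell).\tag{6}$$

*Proof idea.* If $|y|$ is at most a constant times $\ell\sqrt\delta$, success has probability $\mathcal O(\delta^{s/2})$, and a direct estimate suffices. Otherwise acceptance is decided almost entirely by the $y$ component of the step. The accepted $z$ step is then nearly isotropic, and $|z|^{-1/2}$ is superharmonic. For short steps, the decrease of $\varphi^\kappa$ pays for the remaining selection bias. For long steps, strict superharmonicity pays for it. □

### 5.2 A limit for every step-size rule

Write $H(x)=W_{3/4}(x)=(\varphi(x)^{3/2}/|z|)^{1/2}$.

**Theorem 1 (Arbitrary step sizes).** *Suppose Assumption 1 holds with $s\ge1$ and $r\ge3$. For every ball search started at $x_0\in U$ with $z_0\ne0$, every $K\ge1$, and every $0<\varepsilon\le\Delta_0^5$,*

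$$\mathbb P(T>K,\ \Delta_K\le\varepsilon)\le C\,H(x_0)+C\,(\varepsilon K^{2/s})^{1/8}.\tag{7}$$

*If $s\ge2$, the bound also holds with $K^{2/s}$ replaced by $L_K^{2/(s-1)}$, where $L_K=\mathbb E\sum_{k<\min\{K,T\}}\ell_k$.*

The first term is small for most nearby starting points. If $x_0$ is uniform in a ball of radius $\varrho$ around $x^\star$, then $\varphi(x_0)\le C\varrho$ and $\mathbb E|z_0|^{-1/2}\le C\varrho^{-1/2}$, so $\mathbb EH(x_0)\le C\varrho^{1/4}$. When $H(x_0)$ is small, reaching gap $\varepsilon$ within $U$ with probability $1/2$ requires $K\ge c\,\varepsilon^{-s/2}$.

The second form of the bound applies to rules that shrink the step after a failure.

**Corollary 1 (Success rules stall).** *Let $s\ge2$, $r\ge3$, and $0<a_-<1<a_+$. Suppose GeoES uses $\sigma_{k+1}\le a_+\sigma_k$ after an accepted trial and $\sigma_{k+1}\le a_-\sigma_k$ otherwise. If $\bar\delta$ is small enough in terms of $a_\pm$, then for every $\sigma_0>0$ and $x_0\in U$ with $z_0\neq0$,*

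$$\mathbb P(T=\infty,\ x_k\to x^\star)\le C\,H(x_0).$$

This covers the one-fifth rule and every other fixed target success rate. Rules with a positive floor on $\sigma_k$, such as those tested by Wu et al., fall outside the corollary but remain subject to Theorem 1.

### 5.3 Schedules and exact rates

For $0\le\gamma<1$, define

$$\beta(\gamma)=\begin{cases}\dfrac{2(1+\gamma d)}{d+s},&\gamma s\le1,\\[2mm] \dfrac{2(1-\gamma)}{s-1},&\gamma s>1.\end{cases}\tag{8}$$

**Theorem 2 (Exact exponent).** *Suppose Assumption 1 holds. Run GeoES from any $x_0\ne x^\star$ with $\sigma_k=\sigma_0(k+1)^{-\gamma}$, where $0\le\gamma<1$. If $\gamma s>1$, assume $r\ge3$. Then $\Delta_K$ has order $K^{-\beta(\gamma)}$ on the event of convergence to $x^\star$, in the sense that*

$$\lim_{Q\to\infty}\ \limsup_{K\to\infty}\ \mathbb P\bigl(x_k\to x^\star,\ K^{\beta(\gamma)}\Delta_K\notin[1/Q,Q]\bigr)=0.$$

*If $\gamma>0$ and $x_0\in U$, the event $x_k\to x^\star$ has positive probability.*

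The two regimes have different causes. When $\gamma s<1$, the steps are longer than the sublevel set, and the search waits for a trial to land in it. When $\gamma s>1$, the steps are shorter than the remaining distance, and the search creeps along the ridge. In the second regime, $d$ disappears from the exponent.

**Corollary 2 (Default and optimal schedules).** *Let $s\ge2$ and $r\ge3$. The default schedule has exponent $1/(s-1)$. The schedule $\gamma=1/s$ has exponent $2/s$, which matches Theorem 1. At a minimizer of type $(0,d)$, the default schedule has exponent $1+2/d$.*

## 6 Application to Sparse PCA

For $A\in\mathbb R^{n\times m}$, Wu et al. minimize

$$f(x)=-|A^\top x|^2+\|x\|_1,\qquad x\in\mathbb S^{n-1}.\tag{9}$$

Here $d=n-1$. Appendix C proves the two propositions of this section.

### 6.1 The number of zeros

**Proposition 1.** *For almost every $A$, each local minimizer of Eq. (9) has type $(s,n-1-s)$, where $s$ is its number of zero entries. If $A$ has independent standard Gaussian entries, $m$ is fixed, and $n\to\infty$, then in probability every global minimizer has*

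$$s=(1+o(1))\sqrt{n/2\pi}.$$

The exponent of the default schedule at a global minimizer is therefore asymptotic to $\sqrt{2\pi/n}$. The best step-size rule only doubles it, asymptotically. At a nondegenerate minimizer of a smoothed objective, the exponent exceeds one for every $n$.

### 6.2 Removing the cost by a parameterization

A smooth invertible change of variables preserves the type, so it cannot help. A singular one can. Define a homeomorphism of the sphere by

$$\Theta(q)_i=\frac{q_i|q_i|}{(\sum_jq_j^4)^{1/2}}.$$

Minimizing $f\circ\Theta$ is equivalent to minimizing $f$, and each trial still costs one evaluation of $f$.

**Proposition 2.** *For almost every $A$, each local minimizer of $f\circ\Theta$ has type $(0,d)$. With the default schedule, GeoES on $f\circ\Theta$ therefore has exponent $1+2/d$, whatever the number of zeros.*

The table collects the local rates for $s\ge2$ and $r\ge3$.

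| Variables | Step sizes | Gap after $K$ iterations |
|---|---|---|
| Original | One-fifth rule | Typically does not tend to zero |
| Original | $k^{-1/2}$ (default) | $K^{-1/(s-1)}$ |
| Original | $k^{-1/s}$ | $K^{-2/s}$, optimal over all rules |
| Signed squares | $k^{-1/2}$ (default) | $K^{-1-2/d}$ |

## 7 Conclusion and Limitations

At a sparse minimizer, the best exponent available to GeoES is set by the codimension of the ridge. A deterministic schedule attains it, and adapting the step size cannot improve it. A faster rate requires a change in the proposals or the variables, and signed squares provide such a change for sparse PCA.

**Limitations.** The results are local. We do not show which critical point a run from an arbitrary start approaches. The constants depend on $d$ and on the problem, so the rates do not predict when the curves of Wu et al. would separate. Theorem 1, and the lower bound in Theorem 2 for $\gamma s>1$, require $r\ge3$. Covariance adaptation and proposals of fixed length are not covered.

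## A Geometric and Probabilistic Facts

### A.1 Normalizing the chart

A linear substitution $(y,z)\mapsto(M_1y,\,M_2z+M_3y)$, with $M_1$ and $M_2$ invertible, makes the coordinate basis orthonormal at $x^\star$. It preserves Eqs. (2) and (3). By Eq. (3), the shear $M_3$ changes the left side of Eq. (1) by at most $C|x|(1-t)|y|$. Thus Eq. (1) also persists on a smaller ball. We use this chart from now on.

### A.2 The law of a trial

Identify nearby tangent spaces with $\mathbb R^d$ through a smooth orthonormal frame that equals the coordinate basis at $x^\star$. The derivative of $\xi\mapsto x'$ is then $\mathrm I+\mathcal O(|x|+|\xi|)$. For a small fixed $\ell^\circ$, and for $x\in U$ and $|\xi|\le\ell^\circ$,

$$|x'-x-\xi|\le C(|x|+|\xi|)\,|\xi|\le|\xi|.\tag{10}$$

We use three facts about the trial.

**Upper density bound.** For any parent in $\mathcal M$, the trial has density at most $C\ell^{-d}$ on the chart ball. This holds because the Jacobian of the retraction is bounded below on the compact set $\{(x,\xi):|\xi|\le R\}$. Likewise, an evaluated GeoES trial has subprobability density at most $C\sigma_k^{-d}$.

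**Lower density bound.** For $x\in U$, the density is at least $c\ell^{-d}$ within distance $\min\{\ell,\ell^\circ\}/2$ of $x$. This follows from the inverse function theorem, since the derivative is close to the identity.

**Reduction to short radii.** The embedding assumption and compactness give $\operatorname{dist}(x,\mathrm{Retr}_x\xi)\ge c|\xi|$ for $|\xi|\le R$. By Eq. (4), the event $\mathcal A$ therefore forces $|\xi|\le C_0\sqrt\delta$ for a constant $C_0\ge1$. Take $\bar\delta$ with $C_0\sqrt{\bar\delta}\le\ell^\circ$. For $\ell>C_0\sqrt\delta$, any expectation restricted to $\mathcal A$ equals $(C_0\sqrt\delta/\ell)^d$ times its value at radius $C_0\sqrt\delta$. The function $D$ scales by the same factor. In Lemmas 1(b) and 2 we may thus assume

$$\ell\le C_0\sqrt\delta,\qquad D(\delta,\ell)\asymp\ell\,\delta^{(s-1)/2}.\tag{11}$$

### A.3 The acceptance probability

Let $s\ge1$ and assume Eq. (11). Write $\xi=(\xi_y,\xi_z)$, and set

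$$h(v)=\varphi(v,z)-\varphi(0,z),\qquad \eta=(|x|+\ell)\ell\le C\ell\sqrt\delta.$$

The Lipschitz property and Eqs. (3) and (10) give

$$\varphi(x')-\delta=h(y+\xi_y)-h(y)+\mathcal O(\eta).\tag{12}$$

Since $h(v)\asymp|v|$, the event $\mathcal A$ implies $|y+\xi_y|\le C(|y|+\eta)$. The density of $\xi_y$ is at most $C\ell^{-s}$, so

$$\mathbb P(\mathcal A)\le C\min\{1,\ |y|/\ell+\sqrt\delta\}^s.\tag{13}$$

At $\ell=C_0\sqrt\delta$, the right side is at most $C\delta^{s/2}$. The reduction above therefore extends Eq. (13) to all $\ell\le R$.

### A.4 A recursion

The following is a form of the lemma of Chung [1954]. We write $\mathbb E_k$ for expectation given the history before iteration $k$.

**Lemma 3.** *Let $(\delta_k)$ be adapted and nonincreasing, with values in $[0,1]$, and let $\alpha,Q>0$. Suppose that for all large $k$, $\mathbb E_k\delta_{k+1}\le(1-(\alpha+1)/k)\delta_k$ whenever $\delta_k\ge Qk^{-\alpha}$. Then $\mathbb E\delta_k=\mathcal O(k^{-\alpha})$.*

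*Proof.* For large $k\ge\alpha+1$,

$$\mathbb E\delta_{k+1}\le\Bigl(1-\frac{\alpha+1}{k}\Bigr)\mathbb E\delta_k+(\alpha+1)Qk^{-\alpha-1}.$$

If $\mathbb E\delta_k\le Q'k^{-\alpha}$ with $Q'\ge(\alpha+1)Q$, the right side is at most $Q'k^{-\alpha}(1-\alpha/k)\le Q'(k+1)^{-\alpha}$. Choose $Q'$ large enough to start the induction. □

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

For (a), assume $y\ne0$ and put $\hat y=(1-b/(4|y|))y$. Equation (1) gives $\varphi(\hat y,z)\le\delta-cb$. By the Lipschitz property, $\varphi\le\delta-cb/2$ on a ball of radius $c'b\le b/4$ around $(\hat y,z)$. This ball lies within $b/2$ of $x$. The lower density bound gives it probability at least $c(b/\ell)^d$.

For (b), assume Eq. (11). If $|y|\ge\ell/8$, part (a) gives progress at least $c\ell$, which suffices. Otherwise set $\theta=c_1\ell/\sqrt\delta$, with $c_1$ so small that $\theta\le1/2$ and $\theta|z|\le\ell/8$. Equations (2) and (4) give

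$$\varphi(0,(1-\theta)z)\le(1-c\theta)\varphi(0,z)\le(1-c\theta)\delta.$$

Consider the set

$$\{\,|y'|\le c_2\theta\delta,\quad|z'-(1-\theta)z|\le c_2\theta\sqrt\delta\,\}.$$

For small $c_2$, it lies within $\ell/2$ of $x$, and Eqs. (3) and (4) give $\varphi\le(1-c\theta/2)\delta$ on it. Its volume is at least $c\ell^d\delta^{s/2}$. The objective therefore falls by at least $c\ell\sqrt\delta$ with probability at least $c\delta^{s/2}$. □

### B.2 Proof of Lemma 2

Assume Eq. (11) and use the notation of Appendix A.3. Put $\rho=|z|$ and $b=\min\{|y|,\ell\}$. Equation (10) gives $|x'-x|\le2\ell$. We will choose a large constant $\Lambda\ge1$, and then take $\bar\delta$ small, in particular with $\Lambda\sqrt{\bar\delta}<1$.

**Case 1: $b\le\Lambda\ell\sqrt\delta$.** Constants in this case may depend on $\Lambda$. We have $b=|y|$, and Eq. (13) gives $\mathbb P(\mathcal A)\le C\delta^{s/2}$.

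Suppose first that $\ell\le c_\Lambda\sqrt\delta$ for a sufficiently small $c_\Lambda$. Then $h(y)\le\delta/2$, so $\rho\ge c\sqrt\delta$ and $2\ell\le\rho/2$. On $\mathcal A$,

$$W_\kappa(x')-W_\kappa(x)\le\delta^\kappa\bigl(|z'|^{-1/2}-\rho^{-1/2}\bigr)\le C\delta^{\kappa-3/4}\ell.$$

Multiplying by $\mathbb P(\mathcal A)$ proves Eq. (6).

If instead $\ell>c_\Lambda\sqrt\delta$, then $D\asymp\delta^{s/2}$. The upper density bound gives

$$\mathbb E[W_\kappa(x');\mathcal A]\le C\delta^{\kappa-d/2}\int_{|y'|\le C\delta,\ |z'|\le C\sqrt\delta}|z'|^{-1/2}\,dy'dz'\le C\delta^{\kappa-1/4+s/2},$$

which again proves Eq. (6).

**Case 2: $b>\Lambda\ell\sqrt\delta$.** We show that the left side of Eq. (6) is nonpositive. Constants in this case do not depend on $\Lambda$ or $\bar\delta$. Put $p=(b/\ell)^s$. Then $\eta\le Cb/\Lambda$, and Eq. (13) gives $\mathbb P(\mathcal A)\le Cp$.

*An acceptance event that depends only on $\xi_y$.* Let $\mathcal A_0=\{h(y+\xi_y)\le h(y)\}$. By Eq. (12), on $\mathcal A\triangle\mathcal A_0$ the point $y+\xi_y$ lies in

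$$\{v:\ |v-y|\le\ell,\ |h(v)-h(y)|\le C\eta\}.$$

By Eq. (1), each ray from the origin meets this set in length at most $C\eta$. If $|y|\le2\ell$, the set lies in $\{|v|\le Cb\}$. If $|y|>2\ell$, it lies in $\{|v|\le2|y|\}$ and subtends solid angle at most $C(\ell/|y|)^{s-1}$. In both situations, polar coordinates bound its volume by $C\eta b^{s-1}$. Hence

$$\mathbb P(\mathcal A\triangle\mathcal A_0)\le Cp\,\eta/b.\tag{14}$$

*An event with definite progress.* Let $\mathcal G=\{|y+\xi_y-\hat y|\le c'b\}$, with $\hat y$ and $c'$ as in Appendix B.1. On $\mathcal G$ we have $|\xi_y|\le\ell/2$, where the density of $\xi_y$ is at least $c\ell^{-s}$. We also have $h(y+\xi_y)\le h(y)-cb$ there. For large $\Lambda$, Eq. (12) yields

$$\mathbb P(\mathcal G)\ge cp,\qquad\mathcal G\subset\mathcal A\cap\mathcal A_0,\qquad\varphi(x')\le\delta-cb\ \text{ on }\mathcal G.\tag{15}$$

*Superharmonicity.* Set

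$$Z=(\rho/|z'|)^{1/2},\qquad Z_0=(\rho/|z+\xi_z|)^{1/2},$$

so that $W_\kappa(x')/W_\kappa(x)=(\varphi(x')/\delta)^\kappa Z$. Given $\xi_y$, the vector $\xi_z$ is uniform in a centered ball of radius $(\ell^2-|\xi_y|^2)^{1/2}$.

For $r\ge3$, the function $|z|^{-1/2}$ is superharmonic on $\mathbb R^r$, with Laplacian $\frac12(\frac52-r)|z|^{-5/2}<0$ away from the origin. Its ball averages are therefore nonincreasing in the radius. It follows that $\mathbb E[Z_0\mid\xi_y]\le1$. By scaling, $\mathbb E[Z_0\mid\xi_y]\le1-c$ whenever the radius is at least $\rho/5$.

**Case 2a: $\ell\le\rho/4$.** Here $Z\ge1/2$, $|Z_0-1|\le C\ell/\rho$, and $|Z-Z_0|\le C\eta/\rho$. Since $\mathcal A_0$ depends only on $\xi_y$, we have $\mathbb E[Z_0-1;\mathcal A_0]\le0$. Equation (14) then gives

$$\mathbb E[Z-1;\mathcal A]\le Cp\,\frac{\eta}{\rho}+Cp\,\frac{\eta}{b}\,\frac{\ell}{\rho}\le Cp\,\frac{\eta\ell}{b\rho}.$$

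The factor $(\varphi(x')/\delta)^\kappa$ is at most $1$ on $\mathcal A$, and at most $1-cb/\delta$ on $\mathcal G$. Thus

$$\mathbb E\Bigl[\frac{W_\kappa(x')}{W_\kappa(x)}-1;\mathcal A\Bigr]\le\frac{pb}{\delta}\Bigl(C\,\frac{\eta\ell\delta}{b^2\rho}-c\Bigr).$$

Now use $\eta\le C(\rho+|y|)\ell$. If $|y|\le\rho$, the fraction in parentheses is at most $C\ell^2\delta/b^2\le C\Lambda^{-2}$. If $|y|>\rho$, then $b=\ell$ and the fraction is at most $C|y|\delta/\rho\le C\sqrt\delta$, because $|y|\le C\delta$ and $\rho\ge\delta^{3/2}$. The right side is negative for large $\Lambda$ and small $\bar\delta$.

**Case 2b: $\ell>\rho/4$.** On $\mathcal G$, the conditional radius of $\xi_z$ is at least $\sqrt3\,\ell/2>\rho/5$. Equation (15) gives $\mathbb E[Z_0-1;\mathcal A_0]\le-cp$.

We truncate the singularity to compare $Z$ with $Z_0$. For $t\in(0,1)$, let

$$\psi_t(v)=\bigl(\rho/\max\{|v|,t\ell\}\bigr)^{1/2}.$$

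This function is bounded by $2t^{-1/2}$, has Lipschitz constant at most $t^{-3/2}/\ell$, and satisfies $\psi_t(z+\xi_z)\le Z_0$. By Eqs. (10) and (14),

$$\mathbb E[\psi_t(z')-1;\mathcal A]\le\mathbb E[Z_0-1;\mathcal A_0]+Ct^{-3/2}p\,\eta/b\le-cp+Ct^{-3/2}p/\Lambda.$$

On $\mathcal A$ we have both $|y'|\le C|y|$ and $|y'-y|\le2\ell$. These confine $y'$ to a set of volume at most $Cb^s$. The upper density bound gives

$$\mathbb E[Z;\mathcal A,\ |z'|<t\ell]\le C\ell^{-d}b^s\int_{|v|<t\ell}(4\ell/|v|)^{1/2}\,dv\le Cp\,t^{r-1/2}.$$

Adding the two estimates,

$$\mathbb E[Z-1;\mathcal A]\le p\,\bigl(-c+Ct^{r-1/2}+Ct^{-3/2}/\Lambda\bigr).$$

Choose $t$ small and then $\Lambda$ large to make this negative. Since $W_\kappa(x')/W_\kappa(x)\le Z$ on $\mathcal A$, the proof is complete. □

### B.3 Proof of Theorem 1

For $k<T$, put $\delta_k=\Delta_k$ and $D_k=D(\delta_k,\ell_k)$. For $k\ge T$, put $\delta_k=0$. Trials with positive radius have densities, so almost surely $\delta_k>0$ and $z_k\ne0$ for all $k<T$.

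**Summing the drift.** Fix $\delta_*>0$ and let $G(\delta)=(\delta+\delta_*)^{-1/8}$. Concavity of the square root and convexity of $G$ give, for $k<T$,

$$\delta_k^{1/2}-\delta_{k+1}^{1/2}\ge\tfrac12\delta_k^{-1/2}(\delta_k-\delta_{k+1}),$$

$$G(\delta_{k+1})-G(\delta_k)\ge c\,\delta_k^{-9/8}(\delta_k-\delta_{k+1})\,\mathbf 1\{\delta_k\ge\delta_*\}.$$

Apply Lemma 1(b), conditionally on the past and on $\ell_k$, and telescope. This gives

$$\mathbb E\sum_{k<T}\delta_k^{1/2}D_k\le C\delta_0^{1/2},\qquad\mathbb E\sum_{k<T}\delta_k^{-1/8}D_k\mathbf 1\{\delta_k\ge\delta_*\}\le C\delta_*^{-1/8}.\tag{16}$$

**Staying where Lemma 2 applies.** Let $\tau$ be the first $k<T$ with $H(x_k)>1$, and set $\tau=\infty$ if there is none. Lemma 2 applies at all times $k<\min\{\tau,T\}$. Freeze each potential at time $\tau$, and set it to zero if the run leaves $U$ first. Leaving $U$ then only lowers the potential.

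For $\kappa=3/4$, Lemma 2 and Eq. (16) bound the expected stopped potential at every time by $H(x_0)+C\delta_0^{1/2}$. Equation (4) gives $H(x_0)\ge c\delta_0^{1/2}$. Hence

$$\mathbb P(\tau<\infty)\le CH(x_0).\tag{17}$$

**Bounding the progress.** Take $\kappa=1/8$ and $\delta_*=K^{-2/s}$. Since $D_k\le\delta_k^{s/2}$, the times $k<\min\{K,T\}$ with $\delta_k<\delta_*$ contribute at most $K\delta_*^{s/2-1/8}=\delta_*^{-1/8}$ to $\sum_k\delta_k^{-1/8}D_k$. Equation (16) controls the other times. Lemma 2 therefore gives

$$\mathbb E[W_{1/8}(x_K);\ K<\min\{\tau,T\}]\le W_{1/8}(x_0)+C\delta_*^{-1/8}.\tag{18}$$

By Eq. (4), $W_{1/8}\ge c\varphi^{-1/8}$. Markov's inequality and Eq. (17) yield

$$\mathbb P(T>K,\ \Delta_K\le\varepsilon)\le CH(x_0)+C\varepsilon^{1/8}W_{1/8}(x_0)+C(\varepsilon/\delta_*)^{1/8}.$$

For $\varepsilon\le\Delta_0^5$, the middle term is at most $CH(x_0)$. This proves Eq. (7).

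For the second form, the case $L_K=0$ is trivial. Otherwise take $\delta_*=L_K^{-2/(s-1)}$ and use $D_k\le\ell_k\delta_k^{(s-1)/2}$. Since $(s-1)/2>1/8$, the times with $\delta_k<\delta_*$ contribute at most $L_K\delta_*^{(s-1)/2-1/8}=\delta_*^{-1/8}$ in expectation. Thus Eq. (18) holds again, and the rest is unchanged. □

### B.4 Proof of Corollary 1

Keep the notation $\delta_k$ of Appendix B.3, and let $k<T$. Constants in the step-size estimates may depend on $a_\pm$.

An evaluated trial has $\ell_k=\min\{\sigma_k\chi,R\}$. By Eq. (13) and $\mathbb E\chi^{-1}<\infty$, the probability of accepting a trial in $U$ is at most $C(|y_k|/\sigma_k+\sqrt{\delta_k})$. Put $\hat\sigma_k=\sigma_k\mathbf 1\{k<T\}$ and $\theta=(1+a_-)/2$. For small $c_3$ and $\bar\delta$, the condition $|y_k|\le c_3\sigma_k$ thus implies $\mathbb E_k\hat\sigma_{k+1}\le\theta\hat\sigma_k$.

If $|y_k|>c_3\sigma_k$, then $\ell_k\in[c_3\sigma_k/2,c_3\sigma_k]$ with probability at least $c$. Lemma 1(a) gives $\mathbb E_k[\delta_k-\delta_{k+1}]\ge c\sigma_k$. In both cases,

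$$\mathbb E_k\hat\sigma_{k+1}\le\theta\hat\sigma_k+C\,\mathbb E_k[\delta_k-\delta_{k+1}].$$

Summing gives $\sum_k\mathbb E\hat\sigma_k<\infty$, so $\sup_KL_K<\infty$. In the second form of Theorem 1, let $K\to\infty$ and then $\varepsilon\to0$. □

### B.5 Proof of Theorem 2

Constants may now depend on $\sigma_0$ and $\gamma$. Write $\beta=\beta(\gamma)$. The events $E_j=\{x_k\in U\text{ for all }k\ge j\}$ increase with $j$, and their union contains $\{x_k\to x^\star\}$. It suffices to prove both bounds on each $E_j$.

With probability at least $c$, we have $\chi\in[R/(2\sigma_0),R/\sigma_0]$ and hence $\ell_k\asymp\sigma_k$. Lemma 1 therefore holds for a GeoES step with $\ell$ replaced by $\sigma_k$.

**Upper bound.** For $k\ge j$, let $\delta_k=\Delta_k$ if $x_j,\dots,x_k\in U$, and $\delta_k=0$ otherwise. When $\delta_k>0$, Lemma 1(b) gives

$$\mathbb E_k\delta_{k+1}\le(1-cD(\delta_k,\sigma_k))\,\delta_k.$$

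For $s\ge2$, the exponent $\beta$ is the smaller of the two expressions in Eq. (8). Suppose $\delta_k\ge Qk^{-\beta}$. The second term of Eq. (5) is then at least $cQ^{(d+s)/2}/k$. The first term is at least $cQ^{(s-1)/2}/k$ if $s\ge2$. If $s\le1$, it is at least $\sigma_k$, and $k\sigma_k\to\infty$.

For large $Q$, Lemma 3 gives $\mathbb E\delta_K=\mathcal O(K^{-\beta})$. Markov's inequality proves the upper bound. By monotonicity and Eq. (4), we also obtain $x_k\to x^\star$ almost surely on $E_j$.

Leaving $U$ requires a step longer than a fixed $c>0$. For $\gamma>0$, Gaussian tails give $\prod_k\mathbb P(\sigma_k|u_k|\le c)>0$. This proves the statement on positive probability.

**Lower bound for $\gamma s\le1$.** If a measurable set $\mathcal S\subset U$ does not contain $x_0$, then $x_K\in\mathcal S$ requires an evaluated trial to land in $\mathcal S$. The upper density bound gives

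$$\mathbb P(x_K\in\mathcal S)\le C\operatorname{vol}(\mathcal S)\sum_{k<K}\sigma_k^{-d}\le C\operatorname{vol}(\mathcal S)\,K^{1+\gamma d}.\tag{19}$$

By Eq. (4), the set $U\cap\{\varphi\le\varepsilon\}$ has volume at most $C\varepsilon^{(d+s)/2}$. With $\varepsilon=K^{-\beta}/Q$ and $K$ large, the probability in Eq. (19) is at most $CQ^{-(d+s)/2}$.

**Lower bound for $\gamma s>1$.** Here $s\ge2$. To use Theorem 1, we must find a time at which $H$ is small. We first show that the run almost surely does not remain forever in

$$\mathcal H=\{x\in U:\ |z|\le\varphi(x)^{5/4}\}.$$

On $\mathcal H$, Eq. (4) gives $|y|\asymp\varphi(x)$ for small $\bar\delta$. Fix $i$, and now let $\delta_k=\Delta_k$ if $x_i,\dots,x_k\in\mathcal H$, and $\delta_k=0$ otherwise. When $\delta_k>0$, Lemma 1(a) gives

$$\mathbb E_k[\delta_k-\delta_{k+1}]\ge c\,\delta_k\min\{\sigma_k/\delta_k,\ (\delta_k/\sigma_k)^d\}.$$

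Lemma 3 applies with $\alpha=\gamma+1/d$, so $\mathbb E\delta_K\le C_iK^{-\alpha}$. The set $\mathcal H\cap\{\varphi\le\varepsilon\}$ has volume at most $C\varepsilon^{d+r/4}$. For large $K$, Markov's inequality and Eq. (19), with $\varepsilon=QK^{-\alpha}$, give

$$\mathbb P(x_k\in\mathcal H\text{ for all }k\ge i)\le C_i/Q+CQ^{d+r/4}K^{-\alpha r/4}.$$

Letting $K\to\infty$ and then $Q\to\infty$ shows that this probability is zero.

On $U\setminus\mathcal H$ we have $H\le\varphi^{1/8}$. Thus $\liminf_kH(x_k)=0$ almost surely on $E_j$. Fix $\zeta>0$, and let $\nu$ be the first $k\ge j$ with $x_k\in U$ and $H(x_k)\le\zeta$. This stopping time is almost surely finite on $E_j$.

Apply the second form of Theorem 1 to the run restarted at $\nu$. Its expected total radius up to time $K$ is at most $\mathbb E\chi\sum_{k<K}\sigma_k\le CK^{1-\gamma}$. With $\varepsilon=K^{-\beta}/Q$, we obtain

$$\mathbb P(E_j,\ \Delta_K\le\varepsilon)\le\mathbb P\bigl(E_j,\ \nu\ge K\text{ or }\varepsilon>\Delta_\nu^5\bigr)+C\zeta+CQ^{-1/8}.$$

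The first term tends to zero as $K\to\infty$. Letting $\zeta\to0$ and $Q\to\infty$ completes the proof. □

## C Objectives That Satisfy the Assumption

### C.1 Norm penalties

Suppose that in some chart $\varphi(y,z)=g(y,z)+N(y)$, where $g$ is twice continuously differentiable and $N$ is a norm with dual norm $N^*$. Assume

$$N^*(\nabla_yg(0))<1,\qquad\nabla_zg(0)=0,\qquad\nabla^2_{zz}g(0)\succ0.\tag{20}$$

Near the origin, we then have $N^*(\nabla_yg)\le1-c$, $\langle\nabla_zg(0,z),z\rangle\ge c|z|^2$, and $|\nabla_zg|\le C(|y|+|z|)$. Integrating along segments gives Eqs. (1), (2), and (3), respectively.

### C.2 Proof of Proposition 1

Let $x^\star$ be a local minimizer with support $S$. Write $a_i$ for the rows of $A$, and put $w=A^\top x^\star$. Use the chart

$$x_{S^c}=y,\qquad x_S=\sqrt{1-|y|^2}\;\omega(z),$$

where $\omega$ parameterizes the unit sphere of $\mathbb R^S$ near $x^\star_S$. Then $\varphi=g+\|y\|_1$ with $g$ smooth and $\partial_{y_i}g(0)=-2\langle a_i,w\rangle$. Local minimality gives Eq. (20) with weak inequalities. We show that they are strict for almost every $A$.

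**The case $w=0$.** Since $f\le\|\cdot\|_1$ with equality at $x^\star$, the point $x^\star$ would be a local minimizer of $\|\cdot\|_1$ on the sphere. It would then be a signed coordinate vector, and the corresponding row of $A$ would vanish. This happens only for a null set of matrices.

**Nondegeneracy.** Fix one of the finitely many supports and sign patterns. The restriction of $f$ to that face of the sphere is smooth and depends only on the rows $A_S$. At a point $x$ of the face with $w=A^\top x\ne0$, perturb $A_S$ in the direction $vw^\top$, where $v$ is tangent to the face. The Riemannian gradient changes at rate $-2|w|^2v$.

The derivative of the gradient with respect to $A_S$ is therefore surjective. By the parametric transversality theorem, for almost every $A_S$ all critical points on the face with $w\ne0$ have nonsingular Hessian. In particular, they are countable. For each of them and each $i\notin S$, the equality $2|\langle a_i,w\rangle|=1$ holds only for a null set of rows $a_i$. Fubini's theorem now gives Eq. (20) at every local minimizer, for almost every $A$.

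**Counting zeros.** Let $A$ be Gaussian and let $x^\star$ be a global minimizer. Comparison with a leading singular vector gives $\|A\|_{\rm op}^2-\sqrt n\le|w|^2\le\|A\|_{\rm op}^2$. Since $A^\top A/n\to\mathrm I_m$, we have $|w|^2=(1+o(1))n$ in probability.

Stationarity gives $2Aw=\mu x^\star+\zeta$ for some $\zeta\in\partial\|x^\star\|_1$. Taking the inner product with $x^\star$ yields $\mu=2|w|^2-\|x^\star\|_1$, which is positive with probability tending to one. In that case, $x_i^\star=0$ exactly when $|\langle a_i,w\rangle|\le1/2$. Thus $s$ counts the rows in a slab of Gaussian measure $(1+o(1))/\sqrt{2\pi n}$.

The slab depends on $A$, so we need a uniform estimate. Slabs in $\mathbb R^m$ have finite VC dimension. The relative deviation inequality [Boucheron et al., 2005, Theorem 5.1] implies that, with probability tending to one, every slab of Gaussian measure $P$ contains

$$nP+\mathcal O\bigl(\sqrt{nP\log n}+\log n\bigr)$$

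of the rows, with a constant depending only on $m$. This gives $s=(1+o(1))\sqrt{n/2\pi}$. □

### C.3 Proof of Proposition 2

Since $\Theta$ is a homeomorphism, each local minimizer of $f\circ\Theta$ is $q^\star=\Theta^{-1}(x^\star)$ for a local minimizer $x^\star$ of $f$. Use the notation of Appendix C.2, so that Eq. (20) holds.

For $i\notin S$, put $v_i=q_i/(\sum_jq_j^4)^{1/4}$. Let $z$ be the $z$ coordinate of $\Theta(q)$. It depends only on the direction of $q_S$, and this dependence is a local diffeomorphism because $q_S^\star$ has no zero entry. Hence $(v,z)$ is a smooth chart at $q^\star$.

In this chart $y_i=v_i|v_i|$ and $\|y\|_1=|v|^2$. The objective gap is the continuously differentiable function $\psi(v,z)=g(y,z)+|v|^2$. Equation (20) gives $|\nabla\psi|\le C(|v|+|z|)$ and

$$\langle\nabla\psi,(v,z)\rangle=2\langle\nabla_yg,y\rangle+2|v|^2+\langle\nabla_zg,z\rangle\ge c|v|^2+c|z|^2-C|v|^2|z|.$$

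Near the origin, the right side is at least $c(|v|^2+|z|^2)$. Integrating along segments gives Eqs. (2) and (3), with $(v,z)$ in the role of $z$ and no $y$ variable. The minimizer has type $(0,d)$, and Theorem 2 with $\gamma=1/2$ gives the exponent $1+2/d$. □
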